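\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\title{The Worst-Case Cost of Unrestricted Inputs in Zero-Error Broadcast from a Bidirectional Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the broadcast phase of zero-error function computation through a bidirectional relay. The relay knows the input blocks of nodes A and B. Inputs are unrestricted: some coordinates may fall outside the support, and both nodes must still obtain a function $f$ on all the others. We ask how long the broadcast must be when such coordinates do occur. Let $f$ take at most $k\ge2$ values in each row and each column of the support. We give an explicit rate $R_k(\delta)$ which suffices for every such $f$ and every block with a fraction $\delta$ of its coordinates outside the support. A family of functions with growing alphabets shows that $R_k(\delta)$ cannot be lowered for any $\delta$. The supremum of the fixed-length rate over all such $f$ is $\log\rho_k$ for an explicit $\rho_k$, with $\rho_2\approx2.125$ and $\rho_k=k+(1+o(1))/\ln k$. It lies strictly between $\log k$, which suffices for restricted inputs, and $\log(2k-1)$, the corresponding supremum for coloring OR products of the $f$-modified rook's graph. The rate formulas extend to any number of nodes. For three nodes the constant is $k+4/\pi^2+o(1)$.
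\end{abstract}

\section{Introduction}
A relay in a wireless network can often satisfy two receivers with a transmission no longer than one of them needs alone. This is the basic gain of network coding, and it persists when the receivers want a common function of their data. Here we examine whether it survives when a part of the data violates the assumed model.

We work in the three node network of Ravi and Dey \cite{RD14}. Nodes A and B hold blocks $x^n$ and $y^n$ and report to a relay C, which broadcasts one message to both. They must obtain $f(x_i,y_i)$ without error whenever $(x_i,y_i)$ is in the support $S$ of the source. We call such a coordinate \emph{valid}. The inputs are \emph{unrestricted}, which means that the requirement stays in force when other coordinates are invalid. We concentrate on the broadcast link, and so we let A and B report their blocks in full. The relay then sees which coordinates are invalid, while A and B in general do not.

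Zero-error coding with side information goes back to Witsenhausen \cite{Wit}, who expressed the fixed-length rate through chromatic numbers. Alon and Orlitsky \cite{AO} treated expected length and studied unrestricted inputs, for which the rate is a graph entropy. Unrestricted inputs were then used for distributed coding in \cite{KTRR} and for computing through a one-way relay in \cite{Sha}.

For the bidirectional relay, \cite{RD14} introduced the $f$-modified rook's graph and obtained broadcast schemes by coloring its OR products. The journal version \cite{RD19} points out that OR products do not describe the problem exactly, and gives the graph that does. It also proves that the optimal expected broadcast rate for restricted inputs is $\max\{H(Z|X),H(Z|Y)\}$, where $Z=f(X,Y)$. Thus the second receiver costs nothing. Different demands and more receivers are considered in \cite{RD16,MKD}, and lossy reconstruction in \cite{TGK}.

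In \cite{RD14,RD19}, lengths are averaged under a distribution for which invalid coordinates never occur. With that measure, unrestricted inputs are free for a relay which knows both blocks: it sends a flag bit, and sends everything if some coordinate is invalid. This says nothing about the inputs which the unrestricted model is meant to handle. We ask what the broadcast costs on those inputs. To our knowledge, this question has not been studied.

Suppose that each node's own symbol leaves at most $k$ candidates for $f$. Then $\log k$ bits per coordinate serve either node alone. If $f$ is one-to-one along rows and columns, K\"onig's edge coloring theorem shows that $\log k$ bits also serve both, on all inputs. We show that for general functions this fails even with block coding, and we determine the largest possible rate exactly, for every $k\ge2$ and every fraction of invalid coordinates. We also find the corresponding extremal values for a fixed block length, for OR products, and for more than two nodes.

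Our tools come from the study of parallel repetition. The converse passes from one coordinate to $n$ coordinates by the operator argument of Dinur and Steurer \cite{DS}. The scheme uses correlated sampling \cite{Bro,KT,Hol}, which serves as a rounding method in \cite{BHH,DS}. Our extremal examples are instances of the constrained agreement problem of \cite{BGH}, with repetition and invalid coordinates added. The new steps are a sharp one-coordinate inequality (Lemma~\ref{lem:one}) and a sampling rule which matches it on every input, up to a factor polynomial in $n$ (Lemma~\ref{lem:guess}).

Section~\ref{sec:def} sets up the problem and the graphs. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proofs}, which also contains an example. Section~\ref{sec:con} lists what remains open.

\section{Problem formulation and some definitions}
\label{sec:def}
\subsection{Problem formulation}
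We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, and $h$ for the binary entropy function. Let $\cX,\cY,\cZ$ be finite sets, let $S\subseteq\cX\times\cY$ be nonempty, and let $f:S\to\cZ$. The alphabets and $S$ are regarded as part of the description of $f$.

A length-$n$ scheme consists of an encoder
$$\phi_C:\cX^n\times\cY^n\longrightarrow\{0,1\}^*,$$
whose image is prefix free, and two decoders $\psi_A,\psi_B$ with values in $\cZ^n$. It is a \emph{zero-error scheme} if, for every input $(x^n,y^n)\in\cX^n\times\cY^n$ and every $i$ with $(x_i,y_i)\in S$,
\begin{align*}
(\psi_A(x^n,\phi_C(x^n,y^n)))_i&=f(x_i,y_i),\\
(\psi_B(y^n,\phi_C(x^n,y^n)))_i&=f(x_i,y_i).
\end{align*}
This is the definition of \cite{RD14} with one-to-one uplink encoders. Composing the three encoders of any scheme of \cite{RD14} gives a scheme of this kind. Our lower bounds therefore hold for all uplink rates.

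The \emph{list} of $x\in\cX$ is $\{f(x,y):(x,y)\in S\}$, and the list of $y\in\cY$ is defined in the same way. Throughout, $k\ge2$, and $\mathcal F_k$ is the class of all functions whose lists have at most $k$ elements.

\subsection{Graph theoretic definitions}
The $f$-modified rook's graph $G^f$ of \cite{RD14} has vertex set $S$. Two vertices are joined when they share a row or a column and have different values of $f$. Every clique lies in one row or one column. Hence $f\in\mathcal F_k$ exactly when $G^f$ has clique number at most $k$.

\begin{definition}[\cite{RD19}]
The graph $G_n^f$ has vertex set $\cX^n\times\cY^n$. Two inputs are joined when they have the same $x^n$ or the same $y^n$, and have different values of $f$ at some coordinate which is valid for both.
\end{definition}

An encoder admits zero-error decoders exactly when it is a coloring of $G_n^f$. So the chromatic number $\chi(G_n^f)$ is the least number of codewords of a zero-error scheme. It is submultiplicative in $n$, since schemes can be concatenated. Thus
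$$\rho(f)\triangleq\lim_{n\to\infty}\chi(G_n^f)^{1/n}$$
exists, and $\log\rho(f)$ is the optimal fixed-length rate.

In the OR product $G^{\vee n}$ of a graph $G$, two $n$-tuples of vertices are joined when they are adjacent in some coordinate. The limit of $\chi(G^{\vee n})^{1/n}$ is the fractional chromatic number $\chi^*(G)$ \cite{MP}. This is the least $t$ for which some random independent set contains each vertex with probability at least $1/t$. The graph entropy $H_G(V)$ of a random vertex $V$ is the minimum of $I(W;V)$ over random independent sets $W\ni V$. It satisfies $H_G(V)\le\log\chi^*(G)$ \cite{Sim}.

\begin{definition}
\label{def:int}
Let $N>\binom{2k}{2}$, and let $\cX=\cY$ consist of the $k$-subsets of $[N]$. Let $S$ be the set of pairs with exactly one common element. The \emph{intersection function} $f_N\in\mathcal F_k$ returns that element. Let $D$ be the set of disjoint pairs, and put
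\begin{align*}
q_\delta&=(1-\delta)\,\mathrm{Unif}(S)+\delta\,\mathrm{Unif}(D),\\
\gamma&=1-\tbinom{2k}{2}/N.
\end{align*}
\end{definition}

\section{Summary of Results}
\label{sec:res}
\subsection{The largest broadcast rate in $\mathcal F_k$}
For $0<r<1$ and $0\le\delta\le1$, define
\begin{align}
\beta(r)&\triangleq\int_0^1\frac{ks^{k-1}}{1-rs^{k-1}}\,ds,\label{eq:beta}\\
R_k(\delta)&\triangleq h(\delta)+\sup_{0<r<1}\big[(1-\delta)\log(kr)-\delta\log\beta(r)\big],\label{eq:R}\\
\rho_k&\triangleq\sup_{0<r<1}\Big[kr+\frac1{\beta(r)}\Big].\label{eq:rho}
\end{align}

\begin{theorem}
\label{thm:rate}
(i) Let $f\in\mathcal F_k$. For every $n$ there is a zero-error scheme which, for all $d$ simultaneously, sends at most
$$nR_k(d/n)+4\log n+\kappa$$
bits on each input with $d$ invalid coordinates. Here $\kappa$ depends only on the alphabet sizes.

(ii) For every $n$ and $\delta\in[0,1]$, every zero-error scheme for $f_N$ satisfies
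$$\E|\phi_C(X^n,Y^n)|\ge n\big(R_k(\delta)+\log\gamma\big)$$
when the pairs $(X_i,Y_i)$ are i.i.d.\ with law $q_\delta$.

(iii) $R_k$ is continuous on $[0,1]$. For $0<\delta<1$,
\begin{equation}
0<R_k(\delta)-(1-\delta)\log k<h(\delta).\label{eq:strict}
\end{equation}
For fixed $k$, $R_k(\delta)-\log k\sim\delta\log(1/\delta)$ as $\delta\to0$.
\end{theorem}

Note that $\gamma\to1$ as $N\to\infty$. So $R_k(\delta)$ is the supremum of the optimal expected rate over all $f\in\mathcal F_k$ and all i.i.d.\ inputs whose coordinates are invalid with probability $\delta$.

The two ends of \eqref{eq:strict} have simple meanings. If A and B knew the invalid positions, rate $(1-\delta)\log k$ would suffice, by part (i) with $d=0$. Announcing these positions costs a further $h(\delta)$. The extremal functions pay a positive part of this cost, and no function pays all of it.

\begin{theorem}
\label{thm:fixed}
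(i) Every $f\in\mathcal F_k$ has $\rho(f)\le\rho_k$, while $\chi(G_n^{f_N})\ge(\gamma\rho_k)^n$ for all $n$. Hence
$$\sup_{f\in\mathcal F_k}\rho(f)=\lim_{N\to\infty}\rho(f_N)=\rho_k.$$

(ii) We have $k<\rho_k<k+1$, and $\rho_k=k+(1+o(1))/\ln k$ as $k\to\infty$.
\end{theorem}

\subsection{Fixed block length and OR products}
The next theorem compares $\rho_k$ with what simpler schemes can guarantee. The graph entropy in part (ii) is the broadcast rate of the inner bound $\mathcal R_{I1}$ of \cite{RD14}.

\begin{theorem}
\label{thm:compare}
(i) For every fixed $n$, $\max_{f\in\mathcal F_k}\chi(G_n^f)=k^{2n}$.

(ii) We have $\sup_{f\in\mathcal F_k}\chi^*(G^f)=2k-1$. The supremum of $H_{G^f}(X,Y)$ over $f\in\mathcal F_k$ and all distributions on $S$ is $\log(2k-1)$.
\end{theorem}

\subsection{More than two nodes}
Let $m\ge2$ nodes have alphabets $\cX_1,\dots,\cX_m$, and let $f$ be defined on $S\subseteq\cV=\cX_1\times\dots\times\cX_m$. The relay knows all the blocks, and every node wants $f$ on the valid coordinates. The list of a symbol $x$ of node $j$ is $\{f(v):v\in S,\ v_j=x\}$. The class $\mathcal F_k$ is defined as before, and $\chi(G_n^f)$ again denotes the least number of codewords.

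For the intersection function, each node holds a $k$-subset of $[N]$, where $N>\binom{mk}{2}$. A tuple is in $S$ if all its pairwise intersections equal the same singleton $\{z\}$, and then $f_N=z$. The set $D$ consists of the pairwise disjoint tuples. Put $\gamma=1-\binom{mk}{2}/N$ and
\begin{equation}
\beta(r)=\left(\int_0^1\frac{ks^{k-1}\,ds}{(1-rs^{(k-1)(m-1)})^{1/(m-1)}}\right)^{m-1}.\label{eq:betam}
\end{equation}
Define $R_{k,m}$ and $\rho_{k,m}$ by \eqref{eq:R} and \eqref{eq:rho} with this $\beta$. For $m=2$ these are the earlier definitions.

\begin{theorem}
\label{thm:many}
(i) Theorem~\ref{thm:rate}(i),(ii) and Theorem~\ref{thm:fixed}(i) hold for $m$ nodes, with $R_{k,m}$, $\rho_{k,m}$ and $2m\log n$ in place of $R_k$, $\rho_k$ and $4\log n$. The constant $\kappa$ may depend on $m$.

(ii) For fixed $m\ge3$ and $\alpha=\pi/(m-1)$,
$$\lim_{k\to\infty}(\rho_{k,m}-k)=\Big(\frac{\sin\alpha}{\alpha}\Big)^{m-1}.$$
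\end{theorem}

So the excess over $k$ tends to zero for two nodes, but tends to $4/\pi^2$ for three.

\section{Proofs of the results}
\label{sec:proofs}
We begin with four lemmas. They are stated for $m$ nodes, since the proofs are the same as for $m=2$.

A \emph{guess} is a tuple $\hat z$ of maps $\hat z_j:\cX_j^n\to\cZ^n$, $j\in[m]$. It \emph{serves} an input if every $\hat z_j$ gives the value of $f$ at every valid coordinate. Each codeword of a scheme defines a guess through the decoders. The scheme is zero-error exactly when each input is served by the guess of its codeword.

For $s\in[0,1]$ and $0<r<1$, let
$$w(s)=s^{k-1},\qquad g(s)=\big(1-rw(s)^{m-1}\big)^{-1/(m-1)}.$$
The largest of $k$ independent uniform points of $[0,1]$ has density $kw$. The function $g$ is increasing and at least $1$. By \eqref{eq:betam}, $\beta=(\int kwg)^{m-1}$. In particular $\beta(r)$ is increasing, and tends to $1$ as $r\to0$.

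The first two lemmas show that a guess for $f_N$ serves few inputs. We replace a $k$-set by a uniform point $\xi=(\xi_1,\dots,\xi_k)$ of $\Omega=[0,1]^k$. For a bounded measurable $F\ge0$ on $\Omega\times[k]$, define
\begin{align*}
(\Sigma F)(\xi)&=\sum_{\ell}F(\xi,\ell),\\
(PF)(s)&=\frac1k\sum_\ell\E[F(\xi,\ell)\mid\xi_\ell=s],\quad s\in[0,1],\\
(PF)(*)&=\E[(\Sigma F)(\xi)].
\end{align*}
The extra point $*$ stands for an invalid coordinate. Let $\nu$ be the measure on $[0,1]\cup\{*\}$ which is $kr$ times Lebesgue measure on $[0,1]$ and has mass $1/\beta$ at $*$.

\begin{lemma}
\label{lem:one}
$\|PF\|_{L^m(\nu)}\le\|\Sigma F\|_{L^m(\Omega)}$.
\end{lemma}
\begin{IEEEproof}
Let $p=m/(m-1)$. Take a bounded measurable $u\ge0$ on $[0,1]\cup\{*\}$, and write $u_*=u(*)$. The definition of $P$ and H\"older's inequality give
\begin{align}
\int u\,PF\,d\nu&=\E\sum_\ell F(\xi,\ell)\big(ru(\xi_\ell)+u_*/\beta\big)\notag\\
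&\le\|\Sigma F\|_m\,\big\|r\max_\ell u(\xi_\ell)+u_*/\beta\big\|_p.\label{eq:holder}
\end{align}
Let $\bar u$ be the nondecreasing rearrangement of $u$ on $[0,1]$. Then $\max_\ell u(\xi_\ell)$ has the law of $\bar u(\max_\ell\xi_\ell)$. So the $p$-th power of the last norm is $\int_0^1kw\,(r\bar u+u_*/\beta)^p$.

By convexity, $(t+t')^p\le\tau^{1-p}t^p+(1-\tau)^{1-p}t'^p$ for $t,t'\ge0$ and $0<\tau<1$. We apply this at each $s>0$ with $\tau=rw^{m-1}$. Then $\tau^{p-1}=r^{p-1}w$ and $(1-\tau)^{1-p}=g$. Since $\int kwg=\beta^{p-1}$,
\begin{align*}
\int_0^1kw\,(r\bar u+u_*/\beta)^p&\le kr\int_0^1\bar u^p+\frac{u_*^p}{\beta^p}\int_0^1kwg\\
&=\int u^p\,d\nu.
\end{align*}
Hence \eqref{eq:holder} is at most $\|\Sigma F\|_m\|u\|_{L^p(\nu)}$. Choosing $u=(PF)^{m-1}$ gives the claim.
\end{IEEEproof}

For $T\subseteq[n]$, put $\theta_T=(kr)^{|T|}\beta^{|T|-n}$. Consider an input for $f_N$ with independent coordinates, uniform on $S$ for $i\in T$ and uniform on $D$ for $i\notin T$. Let $\mu_T(\hat z)$ be the probability that $\hat z$ serves this input.

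\begin{lemma}
\label{lem:kraft}
For every guess $\hat z$ for $f_N$ and every $0<r<1$,
$$\sum_{T\subseteq[n]}\theta_T\,\mu_T(\hat z)\le\gamma^{-n}.$$
\end{lemma}
\begin{IEEEproof}
Call $\lceil Ns\rceil$ the cell of $s\in(0,1]$. We first turn $\hat z_j$ into a map $\sigma_j:\Omega^n\to[k]^n$. If the $k$ entries in each coordinate have distinct cells, these cells form a block of $k$-sets. We apply $\hat z_j$ to this block, and in each coordinate $\sigma_j$ selects the entry whose cell was output. Wherever this rule does not apply, $\sigma_j$ selects the first entry. Let $F_j(\xi^n,\ell^n)$ be the indicator of $\sigma_j(\xi^n)=\ell^n$. Then $\Sigma^{\otimes n}F_j=1$.

Fix $T$, and give each node a random element of $\Omega^n$ as follows. For $i\in T$, draw a uniform $s_i\in[0,1]$ and place it at a uniformly random position of coordinate $i$, the position being chosen independently for each node. All other entries are independent and uniform. Put $s_i=*$ for $i\notin T$. Given $s^n$, the nodes are independent, and node $j$ selects the position of $s_i$ for all $i\in T$ with probability $(P^{\otimes n}F_j)(s^n)$.

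Each coordinate uses at most $mk$ independent uniform points. With probability at least $\gamma^n$, the points within each coordinate have distinct cells. Conditioned on this event, the cells have the distribution which defines $\mu_T$, and $f_N$ at $i\in T$ is the cell of $s_i$. Therefore
\begin{equation}
\gamma^n\mu_T(\hat z)\le\int_{[0,1]^T}\prod_{j=1}^m(P^{\otimes n}F_j)(s^n)\prod_{i\in T}ds_i.\label{eq:ideal}
\end{equation}
Multiply by $\theta_T$, sum over $T$ and use H\"older's inequality:
\begin{align*}
\gamma^n\sum_T\theta_T\mu_T(\hat z)&\le\int\prod_jP^{\otimes n}F_j\,d\nu^n\\
&\le\prod_j\|P^{\otimes n}F_j\|_{L^m(\nu^n)}.
\end{align*}

We bound each factor by $1$, following \cite{DS}. Let $F^{(i)}$ be obtained from $F_j$ by applying $P$ in the first $i$ coordinates and $\Sigma$ in the rest. Its norm is taken with $\nu$ in the first $i$ coordinates and Lebesgue measure in the rest. The functions $F^{(i)}$ and $F^{(i-1)}$ use the same operators outside coordinate $i$. Apply those operators and fix the resulting arguments. What remains is a nonnegative function on $\Omega\times[k]$, to which Lemma~\ref{lem:one} applies. Integrating the $m$-th power of that inequality over the fixed arguments gives $\|F^{(i)}\|_m\le\|F^{(i-1)}\|_m$. Thus $\|F^{(n)}\|_m\le\|F^{(0)}\|_m=1$.
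\end{IEEEproof}

The other two lemmas construct good guesses. Define
$$a=\int_0^1(wg)^m,\quad b=\int_0^1kwg,\quad c=\int_0^1kwg^m.$$

\begin{lemma}
\label{lem:r}
For integers $0<d<n$ there is an $r\in(0,1)$ such that $d\ln g(1)\le n^2$ and
$$a^{n-d}\,b^{md}\,c^{-n}\ge2^{-nR_{k,m}(d/n)}.$$
\end{lemma}
\begin{IEEEproof}
The definition of $g$ gives $g^m=g+rw^{m-1}g^m$. Multiplying by $kw$ and integrating, we get $c=b+kra$. Jensen's inequality gives $c\ge b^m\ge1$, so $b/c\le c^{-1/2}$. Also
\begin{align*}
c\ge\int_0^1kwg^{m-1}&=\sum_{t\ge0}\frac{kr^t}{k+t(k-1)(m-1)}\\
&\ge\frac1{m-1}\sum_{t\ge0}\frac{r^{t+1}}{t+1}=\ln g(1).
\end{align*}
So $b/c\to0$ as $r\to1$, while $b/c\to1$ as $r\to0$. By continuity we can choose $r$ such that $b/c$ equals $\delta=d/n$. Then $\ln g(1)\le c\le\delta^{-2}$, which gives the first claim. Moreover $a/c=(1-\delta)/(kr)$ and $b^{m-1}=\beta$. Hence
$$a^{n-d}b^{md}c^{-n}=2^{-nh(\delta)}(kr)^{d-n}\beta^d,$$
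and the second claim follows from \eqref{eq:R}.
\end{IEEEproof}

We use Harris's inequality \cite{Har} in the following form. Consider finitely many events determined by finitely many independent real random variables. Suppose that each event is monotone in each variable, in a direction which depends only on the variable. Then the probability of their intersection is at least the product of their probabilities.

\begin{lemma}
\label{lem:guess}
Let $f\in\mathcal F_k$ and $0\le d\le n$. There is a random guess which serves each input having exactly $d$ invalid coordinates with probability at least
$$\epsilon_d=\frac{2^{-nR_{k,m}(d/n)}}{m\,(en^2)^{m-1}}.$$
\end{lemma}
\begin{IEEEproof}
Pad every list to exactly $k$ elements, enlarging $\cZ$ if needed. If $d=n$, every guess serves the input, and $R_{k,m}(1)=0$.

If $d=0$, we use the rule of \cite{Bro}. Order $\cZ^n$ uniformly at random, and let each node output the first element of the product of its $n$ lists. The true sequence lies in all $m$ products, and it is the first element of their union with probability at least
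\begin{equation}
\frac1{m(k^n-1)+1}.\label{eq:minhash}
\end{equation}
This is at least $\epsilon_0$, because $R_{k,m}(0)=\log k$.

Now let $0<d<n$, take $r$ from Lemma~\ref{lem:r}, and put $K=g(1)^{mn}$. A \emph{trial} consists of independent uniform labels $\lambda_i(z)\in[0,1]$, for $i\in[n]$ and $z\in\cZ$, and an independent uniform $U\in[0,K]$. In coordinate $i$, node $j$ proposes the element of its list with the largest label. Call this label $t_{j,i}$. The node \emph{accepts} the trial if
$$U\le\prod_{i=1}^ng(t_{j,i})^m.$$
Whatever its block, a node accepts with probability $c^n/K$. Draw an infinite sequence of independent trials, common to all nodes. Each node outputs its proposals from the first trial that it accepts. Almost surely, this defines a guess.

Fix an input with $d$ invalid coordinates. Let $T$ be its set of valid coordinates, and let $z_i$ be the value of $f$ at $i\in T$. In one trial, let $\cE_j$ be the event that node $j$ accepts and proposes $z_i$ for all $i\in T$. The input is served if all the $\cE_j$ occur in the first trial which some node accepts. So
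\begin{equation}
\Pr(\text{served})\ge\frac{\Pr(\cE_1\cap\dots\cap\cE_m)}{mc^n/K}.\label{eq:served}
\end{equation}

Condition on $U$ and on $s_i=\lambda_i(z_i)$, $i\in T$, and put $J=\prod_{i\in T}g(s_i)$. Up to a null set, $\cE_j$ consists of two conditions. First, for each $i\in T$, the other $k-1$ labels in the list of node $j$ are below $s_i$. Second,
$$U\le J^m\prod_{i\notin T}g(t_{j,i})^m.$$
Thus every $\cE_j$ is decreasing in the remaining labels with $i\in T$, and increasing in the labels with $i\notin T$. Harris's inequality applies, however the lists overlap.

Let $Q$ be a product of $d$ independent copies of $g(t)$, where $t$ has density $kw$. Let $Q_1,\dots,Q_m$ be copies of $Q$, independent of each other and of the trial. The conditional probability of $\bigcap_j\cE_j$ is then at least
$$\prod_{i\in T}w(s_i)^m\cdot\Pr\big(U\le J^m\min_jQ_j^m\ \big|\ U,J\big).$$
We average first over $U$, using $J^mQ_j^m\le K$, and then over the $s_i$. This gives
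\begin{equation}
\Pr(\cE_1\cap\dots\cap\cE_m)\ge\frac{a^{n-d}}K\,\E\big[\min_jQ_j^m\big].\label{eq:all}
\end{equation}

By Lemma~\ref{lem:r}, $0\le\ln Q\le n^2$. Partition this range into $n^2$ intervals $I_l$ of unit length, and let $\eta_l=\E[Q\,\mathbf 1\{\ln Q\in I_l\}]$. Then $\sum_l\eta_l=b^d$. When all the $\ln Q_j$ lie in one interval, $\min_jQ_j^m\ge e^{1-m}\prod_jQ_j$. Hence, by convexity,
$$\E\big[\min_jQ_j^m\big]\ge e^{1-m}\sum_l\eta_l^m\ge(en^2)^{1-m}\,b^{md}.$$
Together with \eqref{eq:served}, \eqref{eq:all} and Lemma~\ref{lem:r}, this gives $\Pr(\text{served})\ge\epsilon_d$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{IEEEproof}
We prove the first two parts for $m$ nodes.

\emph{Proof of Part (i):} For each $d$, draw
$$M_d=\big\lceil(1+n\ln|\cV|)/\epsilon_d\big\rceil$$
independent guesses from Lemma~\ref{lem:guess}. The expected number of inputs with $d$ invalid coordinates which none of them serves is at most $|\cV|^ne^{-M_d\epsilon_d}<1$. So we can fix $M_d$ guesses which together serve all these inputs.

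The relay sends $d$ in $\lceil\log(n+1)\rceil$ bits, followed by the index of a serving guess in $\lceil\log M_d\rceil$ bits. This scheme is prefix free and zero-error. Its length is at most $nR_{k,m}(d/n)+2m\log n+\kappa$, where $\kappa$ depends only on $m$ and $|\cV|$.

\emph{Proof of Part (ii):} Fix $r$. The set $T$ of valid coordinates has distribution $\Pi(T)=(1-\delta)^{|T|}\delta^{n-|T|}$. Given $T$, the input has the distribution which defines $\mu_T$. Let $\hat z^{(v)}$ be the guess of the codeword $v$. This codeword is sent only on inputs which $\hat z^{(v)}$ serves. Lemma~\ref{lem:kraft} and Kraft's inequality therefore give
$$\E\Big[\frac{2^{-|\phi_C|}\,\theta_T}{\Pi(T)}\Big]\le\sum_v2^{-|v|}\sum_T\theta_T\mu_T(\hat z^{(v)})\le\gamma^{-n}.$$
By Jensen's inequality,
\begin{align*}
\tfrac1n\E|\phi_C|-\log\gamma&\ge\tfrac1n\E\log\big(\theta_T/\Pi(T)\big)\\
&=h(\delta)+(1-\delta)\log(kr)-\delta\log\beta(r).
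\end{align*}
It remains to take the supremum over $r$.

\emph{Proof of Part (iii):} The function $R_k-h$ is finite on $[0,1]$ and is a supremum of affine functions. It is thus convex and lower semicontinuous on a closed interval, and so continuous.

Expanding \eqref{eq:beta} gives $\beta(r)=\sum_{t\ge0}kr^t/(k+t(k-1))$. Comparing term by term with $\sum_tr^t/(t+1)$, we obtain
\begin{equation}
\frac1r\ln\frac1{1-r}\le\beta(r)\le\frac k{k-1}\cdot\frac1r\ln\frac1{1-r}.\label{eq:betabound}
\end{equation}
For $0<\delta<1$, the function $(1-\delta)\log r-\delta\log\beta(r)$ is continuous and negative on $(0,1)$, and tends to $-\infty$ at both ends. This gives the upper bound in \eqref{eq:strict}. The choice $r=1-\delta$ gives
$$R_k(\delta)-(1-\delta)\log k\ge\delta\log\frac1{\delta\,\beta(1-\delta)}.$$
The right side is positive, since $\beta(r)<1/(1-r)$ by \eqref{eq:beta}. By \eqref{eq:betabound}, it is asymptotic to $\delta\log(1/\delta)$ as $\delta\to0$. So is $h(\delta)$, and the last claim follows.
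\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{IEEEproof}
\emph{Proof of Part (i):} We again allow $m$ nodes. For $t,t'>0$, the maximum over $\delta$ of $h(\delta)+(1-\delta)\log t+\delta\log t'$ is $\log(t+t')$. Hence $\sup_\delta R_{k,m}(\delta)=\log\rho_{k,m}$. The scheme of Theorem~\ref{thm:rate}(i) thus has at most $2^\kappa n^{2m}\rho_{k,m}^n$ codewords, and $\rho(f)\le\rho_{k,m}$.

Conversely, take a zero-error scheme for $f_N$ with $M$ codewords. Its guesses serve all inputs, so $\sum_v\mu_T(\hat z^{(v)})\ge1$ for every $T$. By Lemma~\ref{lem:kraft},
$$M\gamma^{-n}\ge\sum_T\theta_T=\big(kr+1/\beta(r)\big)^n$$
for every $r$. Therefore $M\ge(\gamma\rho_{k,m})^n$.

\emph{Proof of Part (ii):} By \eqref{eq:betabound}, $1/\beta(r)>k(1-r)$ when $r$ is close to $1$, so $\rho_k>k$. The function $kr+1/\beta(r)$ extends continuously to $[0,1]$, with values $1$ and $k$ at the ends. It is below $k+1$ at every point, so $\rho_k<k+1$.

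If $r\le1-1/k$, this function is at most $k$. If $r>1-1/k$, then $\beta(r)\ge\ln k$. Thus $\rho_k\le k+1/\ln k$. For large $k$, the choice $1-r=1/(k\ln^2k)$ in \eqref{eq:betabound} gives
$$\rho_k\ge k-\frac1{\ln^2k}+\frac{1-o(1)}{\ln k},$$
which is the matching lower bound.
\end{IEEEproof}

The smallest case of the theorem has a simple description.

\begin{example}
Let $k=2$. Each node holds an edge of the complete graph on $N$ vertices. If the edges share exactly one endpoint, both nodes want that endpoint. One bit per coordinate suffices for either node alone. Asymptotically, it also suffices for both when all coordinates are valid. Evaluating \eqref{eq:beta} gives
$$\rho_2=\sup_{0<r<1}\left[2r+\frac{r^2}{2\left(\ln\frac1{1-r}-r\right)}\right],$$
which is about $2.125$ numerically. At $r=0.97$ the bracket exceeds $17/8$, and $\gamma\ge16/17$ for $N\ge102$. For these $N$, the fixed-length rate under unrestricted inputs is therefore strictly more than one bit.
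\end{example}

\subsection{Proof of Theorem~\ref{thm:compare}}
\begin{IEEEproof}
\emph{Proof of Part (i):} In each coordinate the relay can send the position of the value in each of the two lists. Hence $\chi(G_n^f)\le k^{2n}$.

For the lower bound we use the product Ramsey theorem \cite{GRS}. Fix $k$, $n$ and a number of colors. If $N$ is large enough, every coloring of $\binom{[N]}{k}^n$ is constant on some set $\prod_i\binom{H_i}{k}$, where $H_i\subseteq[N]$ and $|H_i|=2k-1$.

Suppose that $f_N$ has a zero-error scheme with fewer than $k^{2n}$ codewords. Color $x^n$ by recording, for every codeword $v$ and every $i$, the ranks of $(\psi_A(x^n,v))_i$ and $(\psi_B(x^n,v))_i$ within the set $x_i$. An output outside $x_i$ has rank $0$. The number of colors is bounded independently of $N$, so for large $N$ we obtain sets $H_i$ as above. On inputs with $x_i,y_i\subseteq H_i$, each codeword makes A and B output fixed sequences of ranks.

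For any $\ell,\ell'\in[k]$, there are $k$-sets $x_i,y_i\subseteq H_i$ whose only common element has rank $\ell$ in $x_i$ and rank $\ell'$ in $y_i$. Indeed, take the $(\ell+\ell'-1)$-th element of $H_i$ as the common one. Give $\ell-1$ of the smaller and $k-\ell$ of the larger elements to $x_i$, and the rest to $y_i$. So each of the $k^{2n}$ pairs of rank sequences needs its own codeword, a contradiction.

\emph{Proof of Part (ii):} Take $n=1$. A subset of $S$ is independent in $G^f$ exactly when one guess serves all its elements. So \eqref{eq:minhash} gives $\chi^*(G^f)\le2k-1$.

The lower bound is a rearrangement argument of the kind used in \cite{BGH}. Take a guess for $f_N$, and let $F_1,F_2$ be as in the proof of Lemma~\ref{lem:kraft}. For $u\ge0$ on $[0,1]$, with nondecreasing rearrangement $\bar u$,
$$\int_0^1u\,PF_j\le\frac1k\,\E\max_\ell u(\xi_\ell)=\int_0^1w\bar u\le\frac{\|u\|_2}{\sqrt{2k-1}}.$$
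Thus $\int_0^1(PF_j)^2\le1/(2k-1)$. By \eqref{eq:ideal} with $T=\{1\}$ and the Cauchy--Schwarz inequality, an independent set has at most $|S|/(\gamma(2k-1))$ elements. For $(X,Y)$ uniform on $S$, it follows that
$$\log\chi^*(G^{f_N})\ge H_{G^{f_N}}(X,Y)\ge\log\big(\gamma(2k-1)\big).$$
Letting $N\to\infty$ proves both claims.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:many}}
\begin{IEEEproof}
Part (i) was proved along with Theorems~\ref{thm:rate} and~\ref{thm:fixed}. For part (ii), substitute $t=s^{k-1}$ in \eqref{eq:betam}:
$$\beta(r)^{\frac1{m-1}}=\frac k{k-1}\int_0^1\frac{t^{1/(k-1)}\,dt}{(1-rt^{m-1})^{1/(m-1)}}.$$
For $m\ge3$ this is finite also at $r=1$. Values $r\le1-1/k$ contribute at most $k$ to \eqref{eq:rho}, and $\beta$ is increasing. Hence
$$\frac1{\beta(1)}\le\rho_{k,m}-k\le\frac1{\beta(1-1/k)}.$$
Let $k\to\infty$. For both $r=1$ and $r=1-1/k$, dominated convergence and Euler's beta integral give
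$$\beta(r)^{\frac1{m-1}}\longrightarrow\int_0^1\frac{dt}{(1-t^{m-1})^{1/(m-1)}}=\frac\alpha{\sin\alpha}.$$
So both bounds tend to $(\sin\alpha/\alpha)^{m-1}$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:con}
We found the largest broadcast rate that unrestricted inputs can force on a fully informed relay, over all functions whose modified rook's graph has clique number at most $k$. The answer is explicit for each fraction of invalid coordinates and for fixed-length codes, and it extends to any number of nodes. In contrast with restricted inputs, a second receiver can strictly raise the rate, although both receivers want the same function.

These are extremal results. They give the rate of $f_N$ to within $\log(1/\gamma)$, which vanishes as $N$ grows, but they do not give a formula for each individual function. We also leave open the extremal rate when the lists of A and B obey different size bounds.

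\end{document}
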